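# The Almost Optimal PAC Algorithm Is Optimal for Padded Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon's algorithm $L_K$ takes a majority vote over $2K-1$ consistent hypotheses, one for each block of $m$ examples. On a class of VC-dimension $d$ its error is $O(d\,\ell_K(m/d)/m)$, where $\ell_K$ is the truncated $K$-times iterated logarithm. Later algorithms removed the factor $\ell_K$, which has since looked like an artifact. However, the guarantee for $L_K$ survives when an adversary, having seen the data so far, pads every block with further correctly labeled examples. We ask what the best possible error is in this situation, and show that it has exactly the order achieved by $L_K$. For every $K\ge1$ and $d\ge2$, no learner, proper or improper, does better with $2K-1$ blocks. This holds even if the padding is a vanishing fraction of the data. With unrestricted padding it also holds for $2K$ blocks, and there the upper and lower bounds match, for large $m/d$, up to constants independent of $K$. Every iterated logarithm thus appears in a minimax rate, and a single class of VC-dimension 2 exhibits all of them.

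**Keywords:** PAC-learning, majority vote, monotone adversary, iterated logarithm, minimax lower bound

## 1. Introduction

The error achievable from $n$ independent examples in the realizable PAC model is well understood. For classes of VC-dimension $d$ and constant confidence, the picture is as follows:

- No algorithm improves on the order $d/n$ (Ehrenfeucht et al., 1989). Every consistent algorithm $L$ achieves $O(d\log(n/d)/n)$ (Blumer et al., 1989).
- Simon (2015) achieved $O(d\,\ell_K(n/d)/n)$ for every constant $K$. His algorithm $L_K$ cuts the sample into $2K-1$ blocks, runs $L$ after each block, and returns the majority vote. Aden-Ali et al. (2024) showed that the bound for $L_2$ is tight for some $L$.
- Hanneke (2016) achieved $O(d/n)$. So does the majority of three runs of $L$ on disjoint blocks (Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026).

One might conclude that the iterated logarithms belong to one algorithm and not to any learning problem. But Simon's proof needs less than a random sample. It needs only that each block *contains* $m$ random examples that are independent of the earlier hypotheses. The block may contain any other correctly labeled examples as well. **What is the best error that can be achieved under this weaker assumption?**

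Suppose, then, that the data arrive in $T$ blocks, and that a curator who has inspected the data so far mixes additional, correctly labeled examples into each block. To our knowledge, only the case of a single block has been studied:

- Larsen et al. (2026) introduced it under the name *monotone adversary*. They showed that consistent algorithms keep their guarantee, whereas the known optimal algorithms lose theirs.
- Mehrotra (2026) showed that, for $d\ge 2$, no learner avoids the factor $\log(n/d)$ against such an adversary. For $d=1$ the factor can be avoided.

These adversaries see the entire sample before they act. Their lower bounds leave open whether two or three blocks already restore the rate $d/n$.

In this paper we show that no constant number of blocks does. For every constant $T$, the minimax error with $T$ padded blocks is
$$\Theta\left(\frac dm\,\ell_{\lceil T/2\rceil}\left(\frac md\right)\right).$$
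Two blocks are no better than one, the third replaces $\log$ by $\log\log$, the fourth brings nothing, and so on. The majority vote spends two blocks on each additional logarithm, and every other learner must do the same. For $T=2K-1$, the adversary needs only $d(m/d)^\gamma$ insertions per block, for any fixed $\gamma>0$.

Several ingredients of our proof come from earlier work. Unsampled regions are found by the coupon-collector argument of Auer and Ortner (2007), which Aden-Ali et al. (2024) applied on two nested levels. Making different targets produce the same padded sample is the approach of Mehrotra (2026). Our classes are glued together in the manner of the partite construction of Nešetřil and Rödl (1989). The following points are specific to several blocks:

- The adversary must release a block without knowing which regions the next one will miss. It therefore commits to a *shortlist* of regions, and selects from the shortlist one block later.
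- The positive and the negative explanation of the data take turns. While one of them selects, the other prepares a shortlist. This alternation produces the index $\lceil T/2\rceil$.
- The gluing can be repeated arbitrarily often without raising the VC-dimension above 2.

Section 2 defines the model. Section 3 states the main result and proves the lower bound. Section 4 proves the upper bound, with an improved dependence on $K$. Section 5 collects consequences and open questions.

## 2. Model, Notation and Known Facts

We write $\log$ for the binary logarithm and $[N]=\{1,\dots,N\}$. Let $\ell_0(z)=z$ and $\ell_k(z)=\max\{2,\log \ell_{k-1}(z)\}$ for $k\ge1$. A concept class $C$ is a family of functions $X\to\{0,1\}$, subject to the usual measurability conditions. Given a target $f\in C$ and a distribution $P$ on $X$, the error of a hypothesis $h$ is $P(h\ne f)$.

Let $S_1,\dots,S_T$ be independent blocks, each consisting of $m$ independent examples drawn from $P$ and labeled by $f$. An *adversary with budget $b$* knows $f$ and $P$ and may randomize. After seeing $S_1,\dots,S_t$, but no later block, it adds at most $b$ examples of the form $(x,f(x))$ to $S_t$. If $b=\infty$, it may add any finite number. The resulting multiset is the *padded block* $S_t^+$. Treating it as a multiset is equivalent to shuffling it.

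A *learner* knows $C,T,m,b$ and maps $(S_1^+,\dots,S_T^+)$ to an arbitrary function $X\to\{0,1\}$. It may randomize, and its running time is unrestricted. The *minimax error* $\epsilon_T(m,d,b,\delta)$ is the infimum of all $\epsilon$ with the following property: every class of VC-dimension at most $d$ has a learner whose error is at most $\epsilon$ with probability at least $1-\delta$, for all $f$, all $P$ and all adversaries with budget $b$.

An algorithm $L$ is *consistent* if it returns a member of $C$ that agrees with its input. For $T=2K-1$, the learner $L_K$ returns the majority vote over
$$h_t=L(S_1^+\cup\dots\cup S_t^+),\qquad t=1,\dots,T.$$

Apart from standard tail inequalities, our proofs use only the following result.

**Theorem 1 (Blumer et al., 1989)** *Let $C$ have VC-dimension at most $d$ and let $n\ge d\ge1$. With probability at least $1-\delta$ over $n$ independent examples, every $h\in C$ consistent with them has error at most*
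$$\frac2n\left(d\log\frac{2en}{d}+\log\frac2\delta\right).$$

## 3. Optimality of the Majority Vote on Padded Samples

Our main result is the following.

**Theorem 2** *Fix $K\ge1$ and $0<\gamma\le1$. Suppose that either*

*(a) $T=2K-1$ and $b\ge d(m/d)^\gamma$, or*

*(b) $T=2K$ and $b=\infty$.*

*Then, for $d\ge2$, sufficiently large $m/d$, and $2^{-m}\le\delta\le1/4$,*
$$\epsilon_T(m,d,b,\delta)=\Theta\left(\frac1m\left(d\,\ell_K\left(\frac md\right)+\log\frac1\delta\right)\right),$$
*with constants depending only on $K$ and $\gamma$. For every consistent $L$, this order is attained by $L_K$ applied to the first $2K-1$ blocks.*

This section proves the lower bound. We begin with the concept classes.

A *system* $G$ consists of a finite set of *points* and two disjoint, finite, nonempty sets $\Theta^0(G),\Theta^1(G)$ of *scenarios*. A scenario $\theta\in\Theta^y(G)$ is said to have *side* $y$. It carries a concept $f_\theta$ and a distribution $P_\theta$ on the points, such that $f_\theta=y$ on the support of $P_\theta$. The *trivial system* has one point and one scenario of each side.

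Given $G$, a side $y$ and a number $N$, we define a new system $G^{y,N}$. Put $B=\Theta^y(G)$. A *line* is a word $\lambda\in(B\cup\{*\})^N$ with exactly one star. The position of the star is the *direction* of $\lambda$. Every line carries its own copy of $G$, as follows.

1. The points of $G^{y,N}$ are the pairs $(\lambda,x)$, where $\lambda$ is a line and $x$ is a point of $G$.
2. The scenarios of side $y$ are the *tuples* in $B^N$. A tuple *lies on* $\lambda$ if it arises from $\lambda$ by substituting a letter for the star. That letter is its *role* on $\lambda$. A tuple lies on exactly one line of each direction.
3. The scenarios of side $1-y$ are the pairs $(\lambda,\eta)$ with $\eta\in\Theta^{1-y}(G)$. Such a pair lies on $\lambda$ only, and its role is $\eta$.
4. For each new scenario $\theta$,
$$f_\theta(\lambda,x)=\begin{cases}f_\eta(x)&\text{if $\theta$ lies on $\lambda$ with role $\eta$,}\\ y&\text{if $\theta$ does not lie on $\lambda$.}\end{cases}\tag{1}$$
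5. To draw from $P_\theta$, choose a line $\lambda$ through $\theta$ uniformly, draw $x$ from the distribution of the role of $\theta$ on $\lambda$, and return $(\lambda,x)$.

A role has the same side as its scenario, so this is again a system. Two distinct lines have at most one scenario in common, and any such scenario is a tuple. Let $C(G)$ consist of the concepts $f_\theta$ of $G$ together with the two constant functions.

**Lemma 3** *If $C(G)$ has VC-dimension at most 2, then so does $C(G^{y,N})$.*

**Proof** Suppose that three points $x_1,x_2,x_3$, with lines $\lambda_1,\lambda_2,\lambda_3$, are shattered. On the points of a single line, every function in $C(G^{y,N})$ acts like a member of $C(G)$. Hence the three lines are not all equal.

For each pair $p<q$, some function takes the value $1-y$ on $x_p,x_q$ and the value $y$ on the third point. It is not constant, so it belongs to a scenario $\theta_{pq}$. These three scenarios are distinct, and by (1), $\theta_{pq}$ lies on $\lambda_p$ and $\lambda_q$.

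If two lines coincide, say $\lambda_1=\lambda_2\ne\lambda_3$, then $\theta_{13}$ and $\theta_{23}$ both lie on $\lambda_1$ and $\lambda_3$, which is impossible. So the lines are distinct and the three scenarios are tuples. The lines $\lambda_1,\lambda_2$ meet in $\theta_{12}$ and therefore have different directions. Now $\theta_{13}$ differs from $\theta_{12}$ exactly in the first of these directions, and $\theta_{23}$ differs from it exactly in the second. Thus $\theta_{13}$ and $\theta_{23}$ differ in two positions and cannot both lie on $\lambda_3$. ∎

We prove the lower bound in a stronger form, whose constants do not depend on $K$.

**Theorem 4** *Let $d\ge2$ and $K\ge1$. Let either $T=2K-1$, or $T=2K$ and $b=\infty$. Put $\rho=\min\{m,b\}/d$ and assume $\ell_K(\rho)\ge224$. Then there is a finite class of VC-dimension at most $d$ with the following property. For every learner there are a target, a distribution and an adversary with budget $b$ such that, with probability at least $2/7$, the learner's error exceeds*
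$$\frac{d\,\ell_K(\rho)}{2000\,m}.$$

**Proof** We describe a random learning problem and an adversary, establish four claims, and then bound the error.

*Parameters.* Let $u=\lfloor \ell_K(\rho)/32\rfloor\ge7$, and define
$$\mu_K=u,\qquad \mu_{k-1}=64^{\mu_k}\mu_k\quad(k=K,\dots,1).$$
No truncation occurs in $\ell_1(\rho),\dots,\ell_K(\rho)$, and $32\mu_{k-1}\le2^{32\mu_k}$. Downward induction therefore gives
$$32\mu_k\le\ell_k(\rho)\qquad(k=0,\dots,K).\tag{2}$$
In particular $\mu_0\le m/(32d)$.

There are $J=2K+1$ *levels*. Level $j$ has $N_j$ directions and shortlists of length $\alpha_j$, where
$$N_j=64^{\mu_k},\quad\alpha_j=8^{\mu_k}\quad\text{for }j\in\{2k-1,2k\},\ k\in[K],$$
and $N_J=64u$, $\alpha_J=32u$. Let $y_j=j\bmod 2$. Let $G_{J+1}$ be the trivial system, and put $G_j=G_{j+1}^{\,y_j,N_j}$ for $j=J,\dots,1$.

A point of $G_1$ is a sequence of $J$ lines, one from each level. A point is drawn from $P_\theta$ by choosing a line through $\theta$, then a line through the resulting role, and so on. Call level $j$ *free* for $\theta$ if $y_j$ is the side of $\theta$. On a free level the direction is chosen uniformly, and on the other levels the line is forced. The list of directions on the free levels is the *address* of the point. Given $\theta$, it is uniformly distributed and determines the point.

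*The learning problem.* The domain consists of $r=\lfloor d/2\rfloor$ disjoint copies of the point set of $G_1$, and one dummy point. A concept chooses a scenario in every copy and labels the dummy point 0. By Lemma 3, the class has VC-dimension at most $2r\le d$.

Independently for each copy, we draw a uniformly random side and then a uniformly random scenario $\theta$ of that side. This defines the target. The distribution $P$ gives the copy total mass $\mu_0/m$, spread according to $P_\theta$. The remaining mass sits on the dummy point.

*The adversary.* If $T=2K$, we number the blocks $S_1,\dots,S_{2K}$. If $T=2K-1$, we number them $S_2,\dots,S_{2K}$ and let $S_1$ be empty. In both cases $S_0$ and $S_J$ are empty.

The adversary treats the copies separately, with independent coins. Fix a copy, let $\theta_1=\theta$ be its scenario, and let $n_t$ be the number of examples of $S_t$ that fall into it. For $j=1,\dots,J$, the adversary chooses a *shortlist* $A_j\subseteq[N_j]$ of size $\alpha_j$, and a line $\lambda_j$ through $\theta_j$ whose direction is in $A_j$. It then lets $\theta_{j+1}$ be the role of $\theta_j$ on $\lambda_j$. The choices are made as follows.

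- If level $j$ is not free, then $\lambda_j$ is forced. The set $A_j$ is uniform among the $\alpha_j$-sets containing the direction of $\lambda_j$.
- If level $j$ is free, say that a block *hits* direction $i$ if it contains a point of this copy that begins with $\lambda_1,\dots,\lambda_{j-1}$ followed by a line of direction $i$. First, $A_j$ is chosen uniformly among the $\alpha_j$-sets of directions not hit by $S_{j-1}$. Second, the direction of $\lambda_j$ is chosen uniformly among the members of $A_j$ not hit by $S_j$. If either step has no admissible outcome, we speak of a *jam*, and that step is carried out as if nothing had been hit.

Let $W_j$ be the set of lines that have their direction in $A_j$ and agree with $\lambda_j$ in all positions outside $A_j$. On a free level, $W_j$ is already determined by $A_j$ and $\theta_j$. Hence the *state*
$$\sigma_t=(W_1,\lambda_1,\dots,W_t,\lambda_t,W_{t+1})$$
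is available as soon as $S_t$ has been seen.

Let $Y_t$ be the set of points that begin with $\lambda_1,\dots,\lambda_t$ followed by a line of $W_{t+1}$. Call a scenario $\eta$ of $G_1$ *alive at time $t$* if $P_\eta(Y_t)>0$, and put
$$U_t=\Big(\bigcup_{\eta\text{ alive at time }t}\operatorname{supp}P_\eta\Big)\setminus Y_t.$$
These objects depend on $\sigma_t$ only. The true scenario is always alive.

If $n_t\le\mu_0^2$, the adversary pads $S_t$ until every point of $U_t$ occurs exactly $n_t$ times. Otherwise we speak of an *overflow*, and it adds nothing in this copy. The copy *fails* if a jam or an overflow ever occurs.

**Claim 1.** *All scenarios alive at time $t$ label $U_t$ in the same way. If the copy does not fail, its part of $S_t^+$ consists of exactly $n_t$ occurrences of each point of $U_t$, with these labels.*

Let $\eta,\eta'$ be alive and let $x=(\kappa_1,\dots,\kappa_J)\in\operatorname{supp}P_\eta\setminus Y_t$. Let $j\le t$ be the first level with $\kappa_j\ne\lambda_j$. If there is none, let $j=t+1$, so that $\kappa_j\notin W_j$. Let $\eta_j,\eta_j'$ be the scenarios of $G_j$ obtained from $\eta,\eta'$ by taking roles along $\lambda_1,\dots,\lambda_{j-1}$. By (1), $f_\eta(x)$ and $f_{\eta'}(x)$ are the labels that $\eta_j$ and $\eta'_j$ give to $(\kappa_j,\dots,\kappa_J)$.

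The scenario $\eta_j$ lies on $\kappa_j$. Since $\eta$ is alive, $\eta_j$ also lies on a second line, namely $\lambda_j$ if $j\le t$ and a line of $W_j$ if $j=t+1$. So $\eta_j$ is a tuple, $\eta$ has side $y_j$, and $f_\eta(x)=y_j$. If $\eta_j'$ does not lie on $\kappa_j$, then $f_{\eta'}(x)=y_j$ by (1). If it does, then $\eta'_j=\eta_j$, for the following reasons.

- For $j\le t$, both scenarios lie on the distinct lines $\kappa_j$ and $\lambda_j$.
- For $j=t+1$, both are tuples on lines of $W_j$, so they agree outside $A_j$. Both lie on $\kappa_j$, so they can differ only in its direction. That direction is outside $A_j$, since otherwise $\kappa_j$ would belong to $W_j$.

This proves the first assertion. For the second, note that one of the levels $t,t+1$ is free for $\theta$. In the absence of jams, $S_t$ misses the direction of $\lambda_t$ in the first case and all directions of $A_{t+1}$ in the second. Either way $S_t$ avoids $Y_t$. Since $\theta$ is alive, all examples of $S_t$ in this copy lie in $U_t$, and the claim follows.

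From now on, the *counts* are the numbers $n_t$ for all blocks and all copies. They are independent of the scenarios, because the mass of a copy is fixed. Given the counts, the copies are independent.

**Claim 2.** *Given the counts, the sequence $(W_1,\lambda_1,\dots,W_J,\lambda_J)$ is independent of the side of $\theta$.*

Condition on the counts and on the side $y$. The addresses of the examples in the copy are then independent, uniform, and independent of $\theta$. We show by induction that, given $(A_i,\lambda_i)_{i<j}$:

(i) $\theta_j$ is uniform on $\Theta^y(G_j)$;

(ii) $(A_j,\lambda_j,\theta_{j+1})$ is uniform among all triples consisting of an $\alpha_j$-set, a line with direction in that set, and a member of $\Theta^y(G_{j+1})$.

Statement (i) holds for $j=1$, and (ii) for $j$ implies (i) for $j+1$. It remains to derive (ii) from (i). If level $j$ is not free, this is immediate from $\theta_j=(\lambda_j,\theta_{j+1})$.

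Let level $j$ be free. Then level $j-1$ is not free, so the earlier choices did not inspect $S_{j-1}$ or $S_j$. Given $\theta$ and the earlier choices, the addresses in these two blocks are still independent and uniform. The joint law of $A_j$ and the chosen direction is therefore invariant under all permutations of $[N_j]$. Hence it is uniform among the pairs of an $\alpha_j$-set and one of its members, whatever $\theta_j$ is. Since $\theta_j$ is a uniform tuple, its letter in the chosen direction and its remaining letters are independent and uniform. This gives (ii).

By (ii), the conditional law of $(A_j,\lambda_j)$ never depends on $y$. Since $(A_j,\lambda_j)$ determines $W_j$, the claim follows.

**Claim 3.** *The copy fails with probability at most $1/8$.*

Here we do not condition on the counts. Consider a free level $j\in\{2k-1,2k\}$ with $k\in[K]$. Its directions correspond to disjoint regions of mass $\mu_k/m$ each, which are determined independently of $S_{j-1}$ and $S_j$. Moreover, $A_j$ is chosen independently of $S_j$.

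An empty block hits nothing. A block of $m$ examples misses a given direction with probability $q=(1-\mu_k/m)^m\ge4^{-\mu_k}$. These events are pairwise negatively correlated, because $1-2p\le(1-p)^2$. Among $M$ given directions, the number $Z$ of missed ones therefore has mean $Mq$ and variance at most $Mq$. Chebyshev's inequality yields
$$\Pr[Z<Mq/2]\le\frac4{Mq},\qquad \Pr[Z=0]\le\frac1{Mq}.$$
For $M=N_j$ we have $Mq\ge16^{\mu_k}\ge2\alpha_j$. For $M=\alpha_j$ we have $Mq\ge2^{\mu_k}$. So level $j$ jams with probability at most $4\cdot16^{-\mu_k}+2^{-\mu_k}\le2^{1-\mu_k}$. There is one free level for each $k$, and the $\mu_k$ are distinct integers that are at least 7. These probabilities thus sum to at most $1/32$.

If level $J$ is free, its directions together have mass $u/m$. A jam requires that $S_{2K}$ hit more than $32u$ of them, which has probability at most $1/32$ by Markov's inequality. The same inequality bounds the probability of an overflow by $2K/\mu_0\le1/16$, where we used $\mu_0\ge64^K$. This proves the claim.

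**Claim 4.** *The adversary respects its budget.*

Only the case $T=2K-1$ needs an argument. Then $n_1=0$, so padding occurs only at times $t\ge2$. At these times, an alive scenario is determined by $\lambda_1$, $\lambda_2$ and its role in $G_3$.

Let $s_j$ be the number of scenarios of $G_j$. Every support in $G_1$ has at most $(\mu_0/u)N_J=64\mu_0$ points. Since $4\mu_{k-1}\le2^{7\mu_k}$, the number of insertions per block and copy is at most
$$I:=\mu_0^2\cdot64\mu_0\cdot s_3\le2^{21\mu_1}s_3 .$$
If $K=1$, then $\mu_1=u$ and $s_3=64u+1$, so $I\le2^{32u}\le\rho$ by (2).

Let $K\ge2$. We have $s_{J+1}=2$ and $s_j\le(N_j+1)s_{j+1}^{N_j}\le s_{j+1}^{2N_j}$. Therefore
$$\log s_3\le\prod_{j=3}^JN_j^2=\left(\frac{64\mu_1^2}{u}\right)^2\le100\mu_1^4 .$$
Together with (2), this gives $\log I\le(4\mu_1)^4\le2^{28\mu_2}\le\log\rho$. In both cases a block receives at most $r\rho\le b$ insertions, as claimed.

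*The error.* Let $h$ be the learner's hypothesis. Fix a copy, let $y$ be its side, and put $Y=Y_{2K}$. Then $P(Y)=u/m$ if $y=0$, and $P(Y)=u/(2m)$ if $y=1$.

Consider the point $x^*=(\lambda_1,\dots,\lambda_J)$, whose true label is $y$. If $y=0$, it is the only point of $Y$ with positive mass. If $y=1$, the direction of $\lambda_J$ is uniform in $A_J$, because $S_J$ is empty, and this last choice has no influence on $h$. In both cases
$$\mathbb E\big[P(h\ne f\mid Y)\big]=\Pr[h(x^*)\ne y].$$

Let $\tilde h$ be the learner's output, with the same coins, when this copy's part of every padded block is replaced by the multiset described in Claim 1. Then $\tilde h=h$ unless the copy fails. Moreover, $\tilde h(x^*)$ is a function of the counts, the other copies, the learner's coins and $(W_j,\lambda_j)_{j\le J}$. By Claim 2 it is independent of the fair bit $y$. Claim 3 now gives
$$\mathbb E\big[P(h\ne f\mid Y)\big]\ge\frac12-\frac18=\frac38 .$$

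Let $F\in[0,1]$ be the average of $P(h\ne f\mid Y)$ over the $r$ copies. From $\mathbb E F\ge3/8$ we get $\Pr[F>1/8]\ge2/7$. On this event, since $r\ge d/3$ and $u\ge7\ell_K(\rho)/256$,
$$P(h\ne f)\ge\frac{ru}{2m}F>\frac{ru}{16m}\ge\frac{d\,\ell_K(\rho)}{2000\,m}.$$
This probability is an average over the scenarios, so the bound $2/7$ holds for some fixed choice of them. ∎

**Proof of Theorem 2** For large $m/d$ we have $\ell_K((m/d)^\gamma)\ge\gamma\,\ell_K(m/d)\ge224$. Theorem 4 therefore gives the first term of the lower bound.

The second term is classical and needs no padding. Take two concepts that differ only on a point of mass $p=\log(1/\delta)/(8Tm)\le1/8$. For one of them, the learner misclassifies that point with probability at least $\frac12(1-p)^{Tm}\ge\frac12\delta^{1/4}>\delta$.

The upper bound is Theorem 6(a) below. ∎

## 4. Reaching Universal Constants by Breaking Ties

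The upper bound uses the idea of Simon (2015): each hypothesis is evaluated on a region where earlier hypotheses err. We group points by the *number* of earlier errors and not by the set of erring hypotheses. This avoids the factor $\binom{2K-1}{K}$ of the original analysis. We first isolate the conditioning step.

**Lemma 5** *There is a universal constant $c\ge8$ with the following property. Let $C$ have VC-dimension at most $d$, where $d\ge 1$, and let $R\subseteq X$ be fixed. With probability at least $1-\delta$ over $m$ independent examples, every $h\in C$ consistent with them satisfies*
$$P(R\cap\{h\ne f\})\le\frac cm\left(d\,\ell_1\left(\frac{mP(R)}d\right)+\log\frac2\delta\right).$$

**Proof** The bound is trivial if $mP(R)\le8(d+\ln(2/\delta))$. Otherwise, by the Chernoff bound, at least $n=\lceil mP(R)/2\rceil\ge d$ examples fall into $R$, except with probability $e^{-mP(R)/8}\le\delta/2$. Apply Theorem 1 to the first $n$ of them, with distribution $P(\cdot\mid R)$ and confidence parameter $\delta/2$. Multiplying the resulting bound by $P(R)$ proves the lemma. ∎

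For $T=2K$, let $L_K^+$ be the majority vote over $h_1,\dots,h_{2K}$ in which $h_{2K}$ breaks ties.

**Theorem 6** *Let $C$ have VC-dimension at most $d$, let $L$ be consistent, and put $H=d\log(2K)+\log(1/\delta)$. Against every adversary, the following bounds hold with probability at least $1-\delta$ and with universal constants.*

*(a) For $T=2K-1$, the error of $L_K$ is*
$$O\left(\frac Km\left(d\,\ell_K\left(\frac md\right)+H\right)\right).$$

*(b) For $T=2K$, the error of $L_K^+$ is*
$$O\left(\frac dm\,\ell_K\left(\frac md\right)+\frac Km\left(d\,\ell_{K+1}\left(\frac md\right)+H\right)\right).$$

**Proof** Let $E_t=\{h_t\ne f\}$. Let $D_{t,j}$ be the set of points that belong to at least $j$ of $E_1,\dots,E_t$, so that $D_{t,0}=X$. Put
$$\Delta=\frac1d\log\frac{2T^2}\delta,\qquad v_j=\ell_1\left(\frac{mP(D_{T,j-1})}d\right)+\Delta .$$
The set $D_{t-1,j-1}$ is independent of $S_t$ and contained in $D_{T,j-1}$. Whatever the padding, $h_t$ is consistent with $S_t$. By Lemma 5 and a union bound, with probability at least $1-\delta$,
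$$P(E_t\cap D_{t-1,j-1})\le\frac{cd}m\,v_j\qquad\text{for all }t,j\in[T].\tag{3}$$
Assume this event. Since $D_{T,j}=\bigcup_t(E_t\cap D_{t-1,j-1})$, we obtain
$$P(D_{T,j})\le\frac{cTd}m\,v_j.\tag{4}$$

With $Q=\log(cT)+\Delta$, it follows that $v_{j+1}\le\log v_j+Q$. We claim that $v_j\le\ell_j(m/d)+4Q$. This holds for $j=1$. The inductive step follows because, for $z\ge2$,
$$\log(z+4Q)\le\log z+\frac{4Q}{z\ln2}\le\log z+3Q .$$
Note also that $dQ=O(H)$.

The error set of $L_K$ is $D_{T,K}$, so (a) follows from (4). If $L_K^+$ errs at a point, then either at least $K+1$ voters err there, or exactly $K$ do and $h_T$ is among them. Its error set is thus contained in $D_{T,K+1}\cup(E_T\cap D_{T-1,K-1})$, and (b) follows from (3) and (4). ∎

For fixed $K$ and $\delta$, the second term in (b) is of smaller order than the first as $m/d\to\infty$. Combining this with Theorem 4 gives the following.

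**Corollary 7** *There is a universal constant $c_0$ such that, for all $K\ge1$, $d\ge2$ and $0<\delta\le1/4$, and for $m/d$ sufficiently large in terms of $K$ and $\delta$,*
$$\frac1{2000}\cdot\frac{d\,\ell_K(m/d)}m\ \le\ \epsilon_{2K}(m,d,\infty,\delta)\ \le\ c_0\cdot\frac{d\,\ell_K(m/d)}m .$$

## 5. Final Remarks

On clean samples, three voters achieve the optimal rate. On padded samples, every second block improves the optimal rate, and the family $(L_K)_{K\ge1}$ attains each of these rates. We close with two consequences and some open questions.

**One class for all rates.** The class in Theorem 4 depends on $K$ and $u$, but this is inessential. Place the systems $G_1$ for all $K$ and $u$ on disjoint domains, add the dummy point, and extend every concept by 0. A shattered set lies within one domain, because some concept labels all of it 1. By Lemma 3, the resulting countable class has VC-dimension at most 2. For every constant $T$, its minimax error under unrestricted padding, with $\delta=1/4$, is $\Theta(\ell_{\lceil T/2\rceil}(m)/m)$.

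**A growing number of blocks.** Let $\log^*z$ be the number of logarithms needed to bring $z$ down to at most 1. With unrestricted padding, Theorem 4 applies for all $T\le2\log^*(m/d)-O(1)$. In this range, the minimax error exceeds the clean rate $d/(Tm)$ by a factor of at least $T\ell_{\lceil T/2\rceil}(m/d)/2000$. This factor tends to infinity with $m/d$, however $T$ is chosen in the range. Hence no learner recovers the clean rate with fewer than $2\log^*(m/d)-O(1)$ blocks.

We have not settled the following questions:

- For $T=2K-1$ and large $m/d$, our bounds differ by a factor of order $K$. Is this factor necessary for every learner?
- For $T=2K$, our adversary pads the first block heavily. Does the same lower bound hold with a budget of order $m$?
- Does the hierarchy occur for familiar geometric classes, such as intersections of halfspaces?

## References

Ishaq Aden-Ali, Mikael Møller Høgsgaard, Kasper Green Larsen, and Nikita Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *Proceedings of the 37th Conference on Learning Theory*, 2024. arXiv:2403.08831.

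Peter Auer and Ronald Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66(2–3):151–163, 2007.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

Andrzej Ehrenfeucht, David Haussler, Michael Kearns, and Leslie Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

Steve Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

Kasper Green Larsen, Chirag Pabbaraju, and Abhishek Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

Anay Mehrotra. Optimal rates for learning with monotone adversaries. Preprint, 2026.

Jaroslav Nešetřil and Vojtěch Rödl. The partite construction and Ramsey set systems. *Discrete Mathematics*, 75:327–334, 1989.

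Divit Rawal and Nikita Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

Hans Ulrich Simon. An almost optimal PAC algorithm. In *Proceedings of the 28th Conference on Learning Theory*, JMLR Workshop and Conference Proceedings 40, 2015.
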